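\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title[Deterministic smooth quasi-convex optimization]{On the limits of deterministic local methods for smooth quasi-convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When an objective function can only be compared at pairs of points, a natural strategy is to estimate its gradient direction from nearby comparisons and to move against it. Gasnikov et al.\ showed that, for an $L$-smooth strictly quasi-convex function on $\R^n$, $\mathcal O(D^2/\varepsilon^2)$ such estimates suffice to bring Nesterov's measure $v_f(x,x_*)$ down to $\varepsilon$, provided that the gradient norm stays above $\gamma=\varepsilon$. Here $D$ bounds the distance to a minimizer $x_*$. We determine, up to logarithmic factors, how far deterministic methods can reduce this number in high dimension. Let the goal be to visit a point with $v_f(x,x_*)\le\varepsilon$ or $\|\nabla f(x)\|\le\gamma$, and put $Q=\min\{D^2/\varepsilon^2,LD/\gamma\}$. A two-stage normalized descent needs only $\mathcal O(Q)$ direction estimates. Our main result is that, for $n\ge Q$, every deterministic method needs $\Omega(Q/\log^3Q)$ iterations, even if each iteration reveals the function on a whole ball of radius $\gamma/L$. The same construction shows that, in high dimension, the rate $L(f(x_1)-f^*)/\gamma^2$ of gradient descent for finding a stationary point remains optimal among deterministic first-order methods, up to logarithmic factors, when the function is quasi-convex. The lower bounds count iterations rather than individual comparisons.
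\end{abstract}

\maketitle

\section{Introduction}

In many learning problems the objective is a black box, and sometimes even its values are out of reach. A user may be able to say which of two alternatives is better without being able to score either. Such feedback is modeled by a \textit{comparison oracle}, and the question is which guarantees of first-order optimization survive under it.

For smooth functions on $\R^n$, Zhang and Li \cite{ZL} showed that $\mathcal O(n\log(n/\delta))$ comparisons determine the gradient direction to accuracy $\delta$, given a lower bound on the gradient norm; a sharper randomized estimator appears in \cite{Tao}. For $L$-smooth convex functions, Richt\'arik and Mahran \cite{RM} combined such estimates with searches along lines and planes. They obtained the accelerated complexity $\widetilde{\mathcal O}(n\sqrt{LD^2/\varepsilon})$, where $D$ bounds the initial distance to a minimizer. Stationary points of non-convex functions are sought by comparisons in \cite{Wang}.

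For quasi-convex functions the basic tool is the normalized gradient descent of Nesterov \cite{Nes84}; see also \cite{HLS}. Its progress is measured by the distance $v_f(x,x_*)$ from a minimizer to the hyperplane tangent to the level set at $x$. Gasnikov et al.\ \cite{G} ran this method with the estimator of \cite{ZL}. They reached $\min_kv_f(x_k,x_*)\le\varepsilon$ in $\mathcal O(D^2/\varepsilon^2)$ iterations, assuming that the gradient norm is at least $\gamma=\varepsilon$, and asked whether their complexity can be improved. Scheinberg and Xiong \cite{SX} proved that $\Omega(D^2/\varepsilon^2)$ steps are necessary for methods that stay in the span of the observed normal directions. Their bound concerns preference relations and a level-set optimality gap, and it does not involve $L$ or $\gamma$.

These two parameters matter, because a lower bound on the gradient norm ties the problem to the search for stationary points. A point with $\|\nabla f(x)\|\le\gamma$ can be found with $\widetilde{\mathcal O}(\sqrt{LD/\gamma})$ gradients if $f$ is convex \cite{Nes12}. For a general smooth function with initial gap $\Delta$, $\Omega(L\Delta/\gamma^2)$ gradients are necessary \cite{CDHS}, but that result places no convexity requirement on the sublevel sets. Acceleration extends to quasar-convex functions \cite{GGK,HSS}, at a price that depends on a parameter which quasi-convexity does not control. This leaves the question of what convexity of the sublevel sets is worth by itself.

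In this paper we answer it for deterministic methods. The goal is to visit a point with $v_f(x,x_*)\le\varepsilon$ or $\|\nabla f(x)\|\le\gamma$. Put
\[
Q=\min\left\{\frac{D^2}{\varepsilon^2},\ \frac{LD}{\gamma}\right\}.
\]
We first observe that $\mathcal O(Q)$ direction estimates suffice. For $\gamma=\varepsilon$ and fixed $L,D$, this lowers the rate of \cite{G} from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. Our main result is that the improvement stops there. For $n\ge Q$, every deterministic method needs $\Omega(Q/\log^3Q)$ iterations, even if an iteration reveals $f$ on an entire ball of radius $\gamma/L$. Such a ball contains all the points probed by the estimator of \cite{ZL}, and no span condition is imposed. We also prove that finding a $\gamma$-stationary point takes $\Omega(P/\log^3P)$ such iterations, where $P=L\Delta/\gamma^2$ and $n\ge P$. Thus quasi-convexity saves a deterministic first-order method at most a polylogarithmic factor over the general non-convex case.

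The proof uses a resisting oracle in the tradition of \cite{NY}. The difficulty is that sums and averages do not preserve quasi-convexity, so the usual ways of assembling and smoothing a hard function are unavailable. We define the sublevel sets directly, as convex hulls of balls centered on a path. Whenever the method sees a tangent hyperplane, the remaining part of the path is steered away from it. The velocity of the path is a power of a maximal function, which keeps the path short and the objective smooth.

Our lower bounds have two limitations. They do not apply to randomized methods. They also give a bound of order $nQ/\log^3Q$ on the number of comparisons only for methods that spend their comparisons on direction estimates (Corollary~\ref{cor}); we do not prove such a bound for arbitrarily placed comparisons.

The rest of the paper has four sections. Sect.~\ref{s:basic} states the problem and the class of methods. Sect.~\ref{s:upper} presents the faster algorithm. Sect.~\ref{s:path} builds a smooth quasi-convex function from a path, and Sect.~\ref{s:lower} chooses the path and proves the lower bounds.

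\section{Basic definitions and problem statement}\label{s:basic}

All norms are Euclidean, $\B_r(x)$ is the closed ball of radius $r$ around $x$, and inequalities between vectors are understood coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^*$ for the minimal value of $f$ and $X^*$ for its set of minimizers.

\begin{definition}
A function is \textit{quasi-convex} if its sublevel sets are convex. As in \cite{HLS,G}, a differentiable quasi-convex function is \textit{strictly quasi-convex} if its gradient vanishes only on $X^*$.
\end{definition}

For $x_*\in X^*$ put
\[
v_f(x,x_*)=\left\langle\frac{\nabla f(x)}{\|\nabla f(x)\|},\,x-x_*\right\rangle,
\]
with $v_f(x,x_*)=0$ if $\nabla f(x)=0$. If $f$ is $L$-smooth and quasi-convex and $\nabla f(x)\ne0$, then
\begin{equation}\label{eq:nes}
f(x)-f^*\le\tfrac L2\,v_f(x,x_*)^2.
\end{equation}
This is the standard argument from \cite{Nes84,HLS}: on the tangent hyperplane at $x$ we have $f\ge f(x)$, and this hyperplane passes at distance $v_f(x,x_*)$ from $x_*$.

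The analysis in \cite{G} assumes $\|\nabla f\|\ge\gamma$. This cannot hold at a minimizer, and it is needed only at the iterates. We therefore make its failure an alternative way to finish.

\begin{problem}\label{prob}
Positive numbers $L,D,\varepsilon,\gamma$ are given. An unknown $L$-smooth strictly quasi-convex function $f:\R^n\to\R$ has a minimizer $x_*$ with $\|x_*\|\le D$. Generate a sequence of points, at least one of which satisfies
\[
v_f(x,x_*)\le\varepsilon\qquad\text{or}\qquad\|\nabla f(x)\|\le\gamma.
\]
\end{problem}

The comparison oracle receives $x,y$ and reports whether $f(x)\ge f(y)$. For the lower bounds we allow the following kind of access.

\begin{definition}[Local method]
A \textit{deterministic $\rho$-local method} generates points $x_1,x_2,\ldots\in\R^n$, where $x_k$ is an arbitrary function of the problem parameters and of the restrictions of $f$ to $\B_\rho(x_1),\ldots,\B_\rho(x_{k-1})$. Each point counts as one iteration.
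\end{definition}

Every deterministic method that uses values and gradients at its iterates is $\rho$-local for all $\rho>0$. A $\rho$-local method is also $\rho'$-local for $\rho'\ge\rho$.

\section{Two-stage normalized descent by comparisons}\label{s:upper}

We use the following result of \cite{ZL}, restated as Algorithm~2 and Theorem~3.1 in \cite{G}.

\begin{theorem}\label{thm:gde}
Let $f$ be $L$-smooth and $0<\delta\le1$. The deterministic procedure $\mathrm{GDE}(x,\delta,\gamma)$ makes at least $n$ and at most $\mathcal O(n\log(2n/\delta))$ comparisons, all between points of $\B_{\gamma/L}(x)$, and returns a unit vector $\widehat g$. If $\|\nabla f(x)\|\ge\gamma$, then $\bigl\|\widehat g-\nabla f(x)/\|\nabla f(x)\|\bigr\|\le\delta$.
\end{theorem}

Algorithm~\ref{alg} first reduces the optimality gap with long steps and then exhausts it with short ones. For convex functions this idea goes back to Nesterov \cite{Nes12}.

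\begin{algorithm}[htp]
\caption{Two-stage normalized descent by comparisons.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $L,D,\varepsilon,\gamma>0$.
\STATE Set $N=\lceil\min\{4D^2/\varepsilon^2,\,3LD/\gamma\}\rceil$, $h=D/\sqrt N$, $\delta=1/(4\sqrt N)$, $x_1=0$.
\FOR{$k=1,\ldots,N$}
\STATE $x_{k+1}=x_k-h\,\mathrm{GDE}(x_k,\delta,\gamma)$.
\ENDFOR
\STATE Using $N-1$ comparisons, find a best point $y_1$ among $x_1,\ldots,x_N$.
\FOR{$k=1,\ldots,N$}
\STATE $y_{k+1}=y_k-(\gamma/L)\,\mathrm{GDE}(y_k,\delta,\gamma)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
One of the points $x_1,\ldots,x_N,y_1,\ldots,y_N$ generated by Algorithm~\ref{alg} solves Problem~\ref{prob}. For $Q\ge1$ the algorithm is a deterministic $(\gamma/L)$-local method with $\mathcal O(Q)$ iterations and $\mathcal O(nQ\log(2nQ))$ comparisons.
\end{theorem}

\begin{proof}
Suppose that none of these points is a solution, so that every estimate has error at most $\delta$. If $\|x_k-x_*\|\le D$ and $v_f(x_k,x_*)>2h$, then
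\[
\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2h(2h-\delta D)+h^2<\|x_k-x_*\|^2-h^2.
\]
Since $Nh^2=D^2$, some $k\le N$ has $v_f(x_k,x_*)\le2h$. Hence $2h>\varepsilon$, that is, $N<4D^2/\varepsilon^2$, and therefore $N\ge3LD/\gamma$. By \eqref{eq:nes}, $f(y_1)-f^*\le2LD^2/N$. In the second stage, smoothness and $\delta\le1/4$ give
\[
f(y_{k+1})\le f(y_k)-\frac{3\gamma}{4L}\|\nabla f(y_k)\|+\frac{\gamma^2}{2L}\le f(y_k)-\frac{\gamma^2}{4L}.
\]
Thus $f(y_{N+1})-f^*\le2LD^2/N-N\gamma^2/(4L)<0$, a contradiction. The remaining claims follow from Theorem~\ref{thm:gde}.
\end{proof}

\section{Smooth quasi-convex functions generated by a path}\label{s:path}

Fix an integer $m\ge1$ and numbers $V\ge1$ and $0<\eta<1$. Put
\[
a=\frac{1+\eta}2,\qquad M=\frac2{\eta^2}.
\]

\begin{definition}
A path $c:[0,m]\to\R^m$ is \textit{admissible} if it is $V$-Lipschitz and
\begin{equation}\label{eq:adm}
c(s)-c(t)\le\left(\frac{s-t}{t'-t}\right)^{a}\bigl(c(t')-c(t)\bigr)\qquad\text{for }0\le t<s\le t'\le m.
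\end{equation}
\end{definition}

Let $c$ be admissible. For $\sigma\le m$ put $I_\sigma=[\max\{\sigma,0\},m]$ and
\begin{equation}\label{eq:K}
K_\sigma=\conv\Bigl(\,\bigcup_{t\in I_\sigma}\B_{\sqrt{t-\sigma}}(c(t))\Bigr)+\R^m_+.
\end{equation}
The union is compact, so $K_\sigma$ is closed and convex. Let $W$ be the set of unit vectors in $\R^m_+$. By separation, $y\in K_\sigma$ if and only if $\ip wy\ge\beta(w,\sigma)$ for all $w\in W$, where
\begin{equation}\label{eq:beta}
\beta(w,\sigma)=\min_{t\in I_\sigma}\bigl(\ip w{c(t)}-\sqrt{t-\sigma}\bigr).
\end{equation}
The function $\beta$ is continuous and strictly increasing in $\sigma$, and it tends to $-\infty$ uniformly in $w$ as $\sigma\to-\infty$. Consequently
\[
g(y)=-\max\{\sigma\le m:\ y\in K_\sigma\}
\]
is finite and continuous, and $\{g\le-\sigma\}=K_\sigma$. In particular, $g$ is quasi-convex. Moreover, if $g(y)=-\sigma>-m$, then $\ip wy=\beta(w,\sigma)$ for some $w\in W$.

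Condition \eqref{eq:adm} ensures that balls touching the same supporting hyperplane have comparable radii. This is where $a>1/2$ is needed.

\begin{lemma}\label{lem:radii}
Let $\sigma<m$ and $w\in W$. Every minimizer $t$ in \eqref{eq:beta} satisfies $t>\sigma$. If $t<t'$ are two minimizers, then $\sqrt{t-\sigma}\ge\eta\sqrt{t'-\sigma}$.
\end{lemma}

\begin{proof}
Put $X(s)=\ip w{c(s)}$. The first claim holds because $X$ is Lipschitz, while $\sqrt{s-\sigma}$ has infinite slope at $s=\sigma$. Let $r=\sqrt{t-\sigma}$ and $r'=\sqrt{t'-\sigma}$, so that $X(t')-X(t)=r'-r$. For $t<s\le t'$, the minimality of $t$ and \eqref{eq:adm} give
\[
\sqrt{s-\sigma}-r\le X(s)-X(t)\le\left(\frac{s-t}{t'-t}\right)^a(r'-r).
\]
The outer expressions agree at $s=t'$. Comparing their left derivatives there, we obtain
\[
\frac1{2r'}\ge\frac{a(r'-r)}{t'-t}=\frac a{r+r'}.
\]
Hence $r\ge(2a-1)r'=\eta r'$.
\end{proof}

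\begin{lemma}\label{lem:concave}
The function $g-\frac M2\|\cdot\|^2$ is concave.
\end{lemma}

\begin{proof}
We show that near every $y$ there is a $C^2$ majorant of $g$ that equals $g$ at $y$ and whose Hessian at $y$ is at most $MI$. If $g(y)=-m$, then $y\in c(m)+\R^m_+$, and the balls with $t=m$ in \eqref{eq:K} give
\begin{equation}\label{eq:tip}
g(y')\le-m+\|y'-y\|^2\qquad\text{for all }y'.
\end{equation}

Now let $g(y)=-\sigma>-m$, and take $w\in W$ with $\ip wy=\beta(w,\sigma)$. Write $y=\sum_k\lambda_ky_k+p$, where the finitely many $\lambda_k>0$ sum to one, $p\ge0$, $y_k\in\B_{r_k}(c(t_k))$ and $r_k=\sqrt{t_k-\sigma}$. The equality $\ip wy=\beta(w,\sigma)$ forces each $t_k$ to be a minimizer in \eqref{eq:beta}, and it forces $y_k=c(t_k)-r_kw$. By Lemma~\ref{lem:radii}, $\min_kr_k\ge\eta\max_kr_k>0$. Put
\[
z=\sum_k\lambda_kc(t_k)+p,\qquad R(\tau)=\sum_k\lambda_k\sqrt{t_k-\tau},\qquad H=\Bigl(\sum_k\frac{\lambda_k}{r_k}\Bigr)^{-1}.
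\]
Then $\|y-z\|=R(\sigma)$, and $\B_{R(\tau)}(z)\subset K_\tau$ for $\tau$ near $\sigma$. Define $\varphi$ near $R(\sigma)$ by $\varphi(R(\tau))=-\tau$. It follows that $g(y')\le\varphi(\|y'-z\|)$ near $y$, with equality at $y$.

We have $R'(\sigma)=-1/(2H)$ and $R''(\sigma)=-\frac14\sum_k\lambda_kr_k^{-3}$. So the Hessian of this majorant at $y$ has the tangential and radial eigenvalues
\[
\frac{\varphi'(R(\sigma))}{R(\sigma)}=\frac{2H}{R(\sigma)}\le2,\qquad
\varphi''(R(\sigma))=2H^3\sum_k\frac{\lambda_k}{r_k^3}\le\frac{2H^2}{\min_kr_k^2}\le M.
\]
Here we used $H\le R(\sigma)\le\max_kr_k$.

Finally, let $M'>M$, restrict $g-\frac{M'}2\|\cdot\|^2$ to a segment, and subtract any affine function. The result has no interior local minimum, since at each point it is touched from above by a function with negative second derivative there. A continuous function with this property is concave. It remains to let $M'\to M$.
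\end{proof}

We smooth $g$ by a sup-convolution, as in the regularization of Lasry and Lions \cite{LL}:
\begin{equation}\label{eq:F}
F(q)=\max_{y\in\R^m}\bigl(g(y)-M\|y-q\|^2\bigr).
\end{equation}
By Lemma~\ref{lem:concave} the maximized function is strongly concave, so the maximizer exists and is unique. We call $F$ the function \textit{generated} by $c$.

\begin{lemma}\label{lem:F}
The function $F$ is $2M$-smooth and strictly quasi-convex. Its minimal value is $-m$, its set of minimizers is $K_m=c(m)+\R^m_+$, and
\begin{equation}\label{eq:slope}
\|\nabla F(q)\|\ge\min\{1/V,\ \dist(q,K_m)\}.
\end{equation}
Let $y$ be the maximizer in \eqref{eq:F} and $\sigma=-g(y)$. Then $y\le q$ and $\|q-y\|\le\sqrt{m-\sigma}$. If $\sigma<m$, then $\nabla F(q)=-Gw$, where
\begin{equation}\label{eq:grad}
w\in W,\qquad\ip wy=\beta(w,\sigma),\qquad G\ge\min\{1/V,\ 2\sqrt{m-\sigma}\}.
\end{equation}
\end{lemma}

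\begin{proof}
The function $F(q)=\sup_\xi(g(q+\xi)-M\|\xi\|^2)$ is a supremum of quasi-convex functions, so it is quasi-convex. The function $F+M\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Further,
\[
F(q)-M\|q\|^2=\max_y\Bigl(g(y)-\tfrac M2\|y\|^2-\tfrac M2\|y-2q\|^2\Bigr)
\]
is concave, because the expression in parentheses is jointly concave in $(y,q)$. Hence $F$ is $2M$-smooth, and $\nabla F(q)=2M(y-q)$.

We have $F\ge g\ge-m$, and \eqref{eq:tip} gives $F=-m$ on $K_m$. This identifies the minimizers. The inequality $-\sigma-M\|y-q\|^2=F(q)\ge-m$ gives $\|q-y\|\le\sqrt{m-\sigma}$. If $\sigma=m$, then $q=y\in K_m$ and nothing more has to be shown at $q$.

Let $\sigma<m$, and take $w\in W$ with $\ip wy=\beta(w,\sigma)$. The maximality of $y$ means that
\begin{equation}\label{eq:super}
g(y+\xi)\le-\sigma+\ip{\nabla F(q)}\xi+M\|\xi\|^2\qquad\text{for all }\xi.
\end{equation}
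If $\ip{\nabla F(q)}\xi<0$, then $y+\theta\xi\in K_\sigma$ for small $\theta>0$, whence $\ip w\xi\ge0$. Therefore $\nabla F(q)=-Gw$ with $G\ge0$. In particular, $y\le q$.

To bound $G$ from below, we first note that for $h>0$
\begin{equation}\label{eq:speed}
\beta(w,\sigma)-\beta(w,\sigma-h)\le h\max\Bigl\{V,\ \frac1{2\sqrt{m-\sigma}}\Bigr\}.
\end{equation}
Indeed, let $t$ attain $\beta(w,\sigma-h)$, and use $\min\{t+h,m\}$ as a competitor for $\beta(w,\sigma)$. If $t+h\le m$, the difference is at most $Vh$. Otherwise it is at most
\[
V(m-t)+\sqrt{t+h-\sigma}-\sqrt{m-\sigma}\le V(m-t)+\frac{t+h-m}{2\sqrt{m-\sigma}}.
\]
Now \eqref{eq:super} with $\xi=-\theta w$ shows that $y-\theta w\in K_{\sigma-h}$ for $h=G\theta+M\theta^2$. Thus $\theta\le\beta(w,\sigma)-\beta(w,\sigma-h)$. Applying \eqref{eq:speed} and letting $\theta\downarrow0$ proves \eqref{eq:grad}.

It remains to check \eqref{eq:slope} when $2\sqrt{m-\sigma}<1/V$. In this case every ball in \eqref{eq:K} lies within distance $V(m-\sigma)+\sqrt{m-\sigma}\le2\sqrt{m-\sigma}$ of $c(m)$. Since $q\ge y$, we have $q\in K_\sigma$, and so $\dist(q,K_m)\le2\sqrt{m-\sigma}\le G$. Strict quasi-convexity follows from \eqref{eq:slope}.
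\end{proof}

\section{Lower bounds for deterministic local methods}\label{s:lower}

Fix an integer $N\ge8$ and set
\begin{equation}\label{eq:par}
\eta=\frac1{\ln N},\qquad V=14\sqrt{\ln N},\qquad L_0=2M=4\ln^2N,\qquad\rho=\frac1{2VL_0}.
\end{equation}
We need an admissible path that can be steered. After a direction $w_i$ is named at time $i$, the path must advance in that direction with speed at least of order $(s-i)^{-1/2}$ at all times $s\ge i+1$. Simply adding these velocities could produce a speed of order $\sqrt N$, so we combine them through a maximal function.

For a bounded measurable $\mu\ge0$ that vanishes on $(-\infty,0]$, put
\[
\mu^*(s)=\sup_{h>0}\frac1h\int_{s-h}^s\mu(\tau)\,d\tau.
\]
The next lemma is a one-sided form of the Coifman--Rochberg inequality \cite{CR}. The exact constant is essential here, so we include a proof, based on the rising sun argument of F.~Riesz.

\begin{lemma}\label{lem:max}
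For $0<a<1$ and $t<s$,
\[
a\int_t^s\mu^*(\tau)^{1-a}\,d\tau\le(s-t)\,\mu^*(s)^{1-a}.
\]
\end{lemma}

\begin{proof}
Put $b=\mu^*(s)$. For $\lambda>b$ define
\[
\Phi(\tau)=\int_{-\infty}^\tau\mu-\lambda\tau,\qquad\Psi(\tau)=\min_{\tau'\le\tau}\Phi(\tau').
\]
The set $E=\{\tau\in(t,s):\mu^*(\tau)>\lambda\}$ is the open subset of $(t,s)$ on which $\Phi>\Psi$. The function $\Psi$ is non-increasing, $\lambda$-Lipschitz and locally constant on $E$. Hence $\Psi(t)-\Psi(s)\le\lambda(s-t-|E|)$. On the other hand, $\Phi(\tau)-\Phi(s)\ge(\lambda-b)(s-\tau)$ for all $\tau\le s$, so that $\Psi(t)-\Psi(s)\ge(\lambda-b)(s-t)$. Together these inequalities give $|E|\le(s-t)b/\lambda$. Therefore
\[
\int_t^s(\mu^*)^{1-a}\le(s-t)\int_0^\infty(1-a)\lambda^{-a}\min\{1,b/\lambda\}\,d\lambda=\frac{(s-t)\,b^{1-a}}a.\qedhere
\]
\end{proof}

Let $w_i\in\R^i_+$, $1\le i<N$, be unit vectors; we pad vectors with zeros when needed. For $1\le j\le N$ define
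\[
\mu_j(s)=\begin{cases}1,&j-1<s\le j,\\ (w_i)_j^2,&i<s\le i+1,\quad j\le i<N,\\ 0,&\text{otherwise,}\end{cases}
\]
and, with $a=(1+\eta)/2$ as before,
\begin{equation}\label{eq:path}
d_j(s)=4\,\mu_j^*(s)^{1-a},\qquad c_j(t)=-1+\int_0^td_j(s)\,ds.
\end{equation}
On $[0,i]$ the path $c$ depends only on $w_1,\ldots,w_{i-1}$, and its coordinates $j>i$ equal $-1$. Also, $d_i=4$ on $(i-1,i]$.

\begin{lemma}\label{lem:path}
For every choice of the $w_i$, the path \eqref{eq:path} is admissible on $[0,N]$, and
\begin{equation}\label{eq:steer}
d(s)\ge\frac{4w_i}{\sqrt{\max\{1,s-i\}}}\qquad\text{for }1\le i<s\le N.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:max}, $a(c_j(s)-c_j(t))\le(s-t)d_j(s)$. So $(c_j(s)-c_j(t))/(s-t)^a$ is non-decreasing in $s>t$, which is \eqref{eq:adm}.

Let $s\in(i-1,i]$ and $k<i$. The interval $(k-1,k]$ occupies at most the fraction $1/(i-k)$ of any interval ending at $s$. Hence
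\[
\mu_j^*(s)\le\mu_j(i)+\sum_{k=1}^{i-1}\frac{\mu_j(k)}{i-k}.
\]
Since $\sum_j\mu_j\le2$, we get $\sum_j\mu^*_j(s)\le2(2+\ln N)\le4\ln N$. By H\"older's inequality,
\[
\|d(s)\|^2=16\sum_j\mu_j^*(s)^{1-\eta}\le16N^\eta(4\ln N)^{1-\eta}\le64e\ln N\le V^2.
\]

Finally, for $s>i$, averaging over $(i,s]$ gives $\mu_j^*(s)\ge(w_i)_j^2/\max\{1,s-i\}$. Since $\mu_j^*\le1$ and $1-a<1/2$, this implies \eqref{eq:steer}.
\end{proof}

We can now describe the resisting oracle.

\begin{lemma}\label{lem:oracle}
Let $n\ge2N$. For every deterministic $\rho$-local method there is an $L_0$-smooth strictly quasi-convex $f:\R^n\to\R$ such that:
\begin{enumerate}
\item[(a)] $\dist(0,X^*)\le NV$ and $f(0)-f^*\le N$;
\item[(b)] $\|\nabla f(x)\|\ge\min\{1/V,\dist(x,X^*)\}$ for all $x$;
\item[(c)] if $x_1,\ldots,x_N$ are the iterates of the method on $f$, then all $x\in\B_\rho(x_i)$ and $x_*\in X^*$ satisfy
\[
\|\nabla f(x)\|\ge1/V,\qquad v_f(x,x_*)\ge2\sqrt{N-i}.
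\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: the answers.} Suppose that the method has produced $x_i$, and that orthonormal vectors $u_1,\ldots,u_{i-1}\in\R^n$ and directions $w_1,\ldots,w_{i-1}$ have been chosen. Choose a unit vector $u_i$ orthogonal to $u_1,\ldots,u_{i-1}$ and to $x_1,\ldots,x_i$. Put $A_ix=(\ip{u_1}x,\ldots,\ip{u_i}x)$.

The first $i$ coordinates of $c$ on $[0,i]$ are already determined, and by Lemma~\ref{lem:path} they form an admissible path. Let $K^i_\sigma,\beta_i,g_i,F_i$ be the corresponding objects from Sect.~\ref{s:path}, with $m=i$. We answer with the restriction of $F_i\circ A_i$ to $\B_\rho(x_i)$.

Fix $x\in\B_\rho(x_i)$. Let $q=A_ix$, let $y$ be the maximizer that defines $F_i(q)$, and let $\sigma=-g_i(y)$. By Lemma~\ref{lem:F} and the choice of $u_i$, the last coordinate of $y$ is at most $\rho<1$. Every point of $K^i_{i-1/4}$ has last coordinate at least $c_i(i-\frac14)-\frac12=\frac32$. Hence
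\begin{equation}\label{eq:level}
\sigma<i-\tfrac14.
\end{equation}
By \eqref{eq:grad}, $\nabla F_i(q)=-Gw$, where $G\ge1/V$, $w\ge0$ is a unit vector, and $\ip wy=\beta_i(w,\sigma)$.

Define $w_i$ to be the vector $w$ obtained for $x=x_i$. On the ball the gradient differs from its value at the center by at most $L_0\rho=1/(2V)$. So the angle between $w$ and $w_i$ is at most $\pi/6$, and
\begin{equation}\label{eq:angle}
\ip w{w_i}\ge\tfrac12\qquad\text{for every }x\in\B_\rho(x_i).
\end{equation}
After $N$ iterations put $f=F_N\circ A_N$.

\textit{Step 2: the answers agree with $f$.} Keep $i,x,q,y,\sigma,w$ from Step~1. For $i<s\le N$, the inequalities \eqref{eq:steer}, \eqref{eq:angle} and \eqref{eq:level} give
\begin{equation}\label{eq:protect}
\ip w{d(s)}\ge\frac2{\sqrt{\max\{1,s-i\}}}\ge\frac1{\sqrt{s-\sigma}}.
\end{equation}
Thus $\ip w{c(s)}-\sqrt{s-\sigma}$ increases on $[i,N]$. In other words, no ball added after time $i$ crosses the supporting hyperplane at $y$, and
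\[
\beta_N(w,\sigma)=\beta_i(w,\sigma)=\ip wy.
\]
Write $A_Nx=(q,\zeta)$ with $\zeta\in\R^{N-i}$. Since $\beta_N(w,\cdot)$ is strictly increasing, the last equality yields $g_N(y,\zeta)\ge-\sigma=g_i(y)$.

Conversely, the coordinates $j>i$ of the path equal $-1$ on $[0,i]$. Hence $K^i_\tau\times[-1,\infty)^{N-i}\subset K^N_\tau$ for $\tau\le i$, and so
\[
g_N(y',\zeta')\le g_i(y')\qquad\text{whenever }\zeta'\in[-1,\infty)^{N-i}.
\]
The vectors $u_j$ with $j>i$ are orthogonal to $x_i$, so $\|\zeta\|\le\rho<1$. The last inequality therefore holds near $(y,\zeta)$, and it is an equality at that point. It follows that $(y,\zeta)$ is a local maximizer of $g_N-M\|\cdot-(q,\zeta)\|^2$, with value $F_i(q)$. This function is concave by Lemma~\ref{lem:concave}, so the maximum is global and $f(x)=F_i(q)$.

Thus $f=F_i\circ A_i$ on $\B_\rho(x_i)$ for every $i$. By induction, the method run on $f$ generates exactly $x_1,\ldots,x_N$.

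\textit{Step 3: the properties of $f$.} The rows of $A_N$ are orthonormal. So Lemma~\ref{lem:F} gives smoothness, strict quasi-convexity and (b), together with $f^*=-N$ and $X^*=\{x:A_Nx\ge c(N)\}$.

Since $0\le c(N)\le c(N)-c(0)$, we have $\dist(0,X^*)\le\|c(N)\|\le NV$. Since $c(0)\le0$, the balls with $t=0$ in \eqref{eq:K} show that $g_N\le\|\cdot\|^2$. Hence $f(0)\le0$, which proves (a).

For (c), Step~2 gives $\nabla f(x)=-GA_i^\top w$ with $G\ge1/V$. By Lemma~\ref{lem:F} and by \eqref{eq:beta} with $t=i$,
\[
\ip wq\le\beta_i(w,\sigma)+\sqrt{i-\sigma}\le\ip w{c(i)}.
\]
Using the first inequality in \eqref{eq:protect}, we conclude that
\[
v_f(x,x_*)=\ip w{A_ix_*-q}\ge\ip w{c(N)-c(i)}\ge2\sqrt{N-i}.\qedhere
\]
\end{proof}

Rescaling gives the main result.

\begin{theorem}\label{thm:main}
Let $L,D,\varepsilon,\gamma>0$, and let the integers $N\ge8$ and $n\ge2N$ satisfy
\[
100\,N\ln N\le\frac{D^2}{\varepsilon^2},\qquad1568\,N\ln^3N\le\frac{LD}\gamma.
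\]
For every deterministic $(\gamma/L)$-local method there is an $L$-smooth strictly quasi-convex $f:\R^n\to\R$ with $\dist(0,X^*)\le D$ such that
\[
v_f(x,x_*)>\varepsilon\qquad\text{and}\qquad\|\nabla f(x)\|>\gamma
\]
for all $x_*\in X^*$, all $i\le N/2$ and all $x\in\B_{\gamma/L}(x_i)$. Moreover, $\|\nabla f(x)\|>\gamma$ at every point with $\dist(x,X^*)>4(\gamma/L)\ln^2N$.

In particular, let $Q$ exceed an absolute constant and let $n\ge Q$. Then the optimal worst-case number of iterations of a deterministic $(\gamma/L)$-local method for Problem~\ref{prob} is $\Omega(Q/\ln^3Q)$ and $\mathcal O(Q)$.
\end{theorem}

\begin{proof}
For $\lambda\ge\gamma/(L\rho)$ consider the rescaling
\begin{equation}\label{eq:scale}
f(x)=\frac{L\lambda^2}{L_0}\,\widetilde f(x/\lambda).
\end{equation}
A $(\gamma/L)$-local method for $f$ induces a $\rho$-local method for $\widetilde f$. Choose $\widetilde f$ for this method by Lemma~\ref{lem:oracle}. Then $f$ is $L$-smooth and strictly quasi-convex. On the first $N$ balls its gradient norm is at least $L\lambda/(L_0V)=2L\lambda\rho\ge2\gamma$. By (b), everywhere
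\[
\|\nabla f(x)\|\ge\min\{2\gamma,\ (L/L_0)\dist(x,X^*)\}.
\]

Take $\lambda=D/(NV)$, so that $\dist(0,X^*)\le D$. By \eqref{eq:par}, the requirement $\lambda\ge\gamma/(L\rho)$ reads $LD/\gamma\ge2NV^2L_0=1568N\ln^3N$, which we have assumed. On the balls with $i\le N/2$,
\[
v_f(x,x_*)\ge\lambda\sqrt{2N}=\frac{\sqrt2\,D}{14\sqrt{N\ln N}}>\frac D{10\sqrt{N\ln N}}\ge\varepsilon.
\]
For the last statement take $N=\lfloor Q/(1568\ln^3Q)\rfloor$, and use Theorem~\ref{thm:upper} for the upper bound.
\end{proof}

A different scale gives the bound in terms of the initial gap.

\begin{theorem}\label{thm:gap}
Let $L,\Delta,\gamma>0$, and let the integers $N\ge8$ and $n\ge2N$ satisfy $3136\,N\ln^3N\le L\Delta/\gamma^2$. For every deterministic $(\gamma/L)$-local method there is an $L$-smooth strictly quasi-convex $f:\R^n\to\R$ with $f(0)-f^*\le\Delta$ and $\|\nabla f(x_i)\|>\gamma$ for all $i\le N$.
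\end{theorem}

\begin{proof}
Use \eqref{eq:scale} with $\lambda=\gamma/(L\rho)$. The gradient bound was shown above, and Lemma~\ref{lem:oracle}(a) gives
\[
f(0)-f^*\le\frac{L\lambda^2N}{L_0}=\frac{4V^2L_0N\gamma^2}L=\frac{3136\,N\gamma^2\ln^3N}{L}\le\Delta.\qedhere
\]
\end{proof}

Gradient descent with step $1/L$ reaches $\|\nabla f\|\le\gamma$ within $2L\Delta/\gamma^2+1$ iterations on every $L$-smooth function with initial gap at most $\Delta$. So Theorem~\ref{thm:gap} is sharp up to a factor of order $\ln^3N$.

We finish by returning to the comparison oracle.

\begin{corollary}\label{cor}
Let $Q$ exceed an absolute constant and let $n\ge Q$. Consider a deterministic method that makes at most $T$ calls $\mathrm{GDE}(x,\delta,\gamma)$, with arbitrary $x$ and $\delta\le1$, and at most $S$ other comparisons. Suppose that for every instance of Problem~\ref{prob} there is a solution among its compared points and one output point. Then $T+S=\Omega(Q/\ln^3Q)$.

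In particular, a method of this kind that makes $\mathcal O(1)$ other comparisons per call, as do Algorithm~3 of \cite{G} and Algorithm~\ref{alg}, needs $\Omega(nQ/\ln^3Q)$ comparisons in the worst case.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:gde}, a call of GDE is simulated by one iteration of a $(\gamma/L)$-local method. Any other comparison takes two iterations, and the output takes one. Theorem~\ref{thm:main} gives $T+2S+1>N/2$ for $N=\lfloor Q/(1568\ln^3Q)\rfloor$. The second claim follows because each call makes at least $n$ comparisons.
\end{proof}

\end{document}
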